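# The Price of Shallow Memory: Trading Errors for Depth in Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-bounded algorithm of Dekel, Shalev-Shwartz and Singer learns a prediction suffix tree (PST) of depth $\log_2 B+O(1)$, where $B$ is the squared norm of a competitor plus its cumulative squared hinge loss. We determine how far this depth can be reduced when a fraction $\varepsilon$ of the predictions may be wrong. We give a randomized self-bounded algorithm that makes $\varepsilon T+O(B)$ expected mistakes on any fixed binary stream of length $T$, using depth $(\log_2 B)/(1+2\varepsilon)+O(1)$. Among learners that change their hypothesis on a vanishing fraction of the rounds, as both algorithms do, this is the depth needed to bring the error rate below $\varepsilon$. It is exact up to an additive constant for each rational $\varepsilon\in(0,1/2]$, and up to $O(\log\log B)$ otherwise. We also consider learners that update as often as they like, but only along the current context. For them we determine, up to a constant factor, how often a learner of a given depth must err or update, even if it has unlimited side memory.

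## 1 Introduction

A prediction suffix tree predicts the next symbol of a sequence from the symbols that precede it, and its depth is the longest context it may consult. Dekel, Shalev-Shwartz and Singer [2] showed that an online learner can choose its own depth and still compete with every fixed tree. The idea was later carried over to the Perceptron [3], to Winnow [8] and to approximate matching [10]. These works give upper bounds on the growth of the tree. Ziv and Merhav [14] found how many contexts a learner can compete with on a sequence of given length. Closest in spirit to our question, Feder, Merhav and Gutman [4] and Sharan et al. [12] showed by entropy arguments that a short window predicts almost as well as a finite-state model. Their bounds depend on the number of states, or the information content, of the entire source.

In this paper we ask what depth is necessary at a given error rate. If contexts could be presented in any order, tolerating errors would hardly help, since an adversary could repeat one context that is too short to resolve. In sequence prediction, however, the contexts are written by the symbols themselves, and returning to a context takes time. This turns out to give an exact exchange rate between errors and depth.

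We use the setting of [2]. On round $t$ the learner receives a vector $\mathbf x_t$ with $\|\mathbf x_t\|\le1$, predicts a symbol, and observes $y_t\in\{-1,+1\}$. We write $\mathbf y_i^j$ for $y_i\cdots y_j$. A hypothesis consists of a vector $\mathbf w$ and a real function $g$ on binary words, and predicts the sign of

$$h(\mathbf x_t,\mathbf y_1^{t-1})=\mathbf w\cdot\mathbf x_t+\sum_{i=1}^{t-1}\omega_i\,g(\mathbf y_{t-i}^{t-1}),\qquad \omega_i=2^{-\lambda i/2}, \tag{1}$$

with $\operatorname{sign}(0)=+1$. Its depth is the length of the longest word on which $g$ is nonzero. The decay in [2] is $\lambda=1$. We allow any fixed $\lambda>0$, and implied constants depend only on $\lambda$ unless stated otherwise. Logarithms are binary.

For $B\ge1$, a finite or infinite stream is *$B$-bounded* if some hypothesis $h^\star$, of any depth, satisfies

$$\|\mathbf w^\star\|^2+\|g^\star\|^2+\sum_t(\ell_t^\star)^2\le B .$$

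Here $\|g^\star\|^2=\sum_{\mathbf s}g^\star(\mathbf s)^2$ and $\ell^\star_t=\max\{0,1-y_th^\star(\mathbf x_t,\mathbf y_1^{t-1})\}$. On such streams the self-bounded algorithm of [2] makes $O(B)$ mistakes, performs $O(B)$ updates, and reaches depth at most $\log B+O(1)$. Streams are fixed in advance. The *error rate* of a learner on an infinite stream is the upper limit of its expected fraction of mistakes.

A learner predicts with a hypothesis $h_t$ determined by the first $t-1$ rounds and its random bits, and it may store anything else on the side. Depth is meaningless without some further restriction, because a learner could keep a deep tree on the side and copy its output into the depth-one nodes before every round. We consider two restrictions, each of which the algorithm of [2] satisfies on $B$-bounded streams.

- A learner is *stable* if its expected number of hypothesis changes in $T$ rounds is $o(T)$.
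- A change on round $t$ is *local* if $g_{t+1}-g_t$ is supported on suffixes of $\mathbf y_1^{t-1}$. A learner is *local* if its expected number of non-local changes is $o(T)$.

Our main result is that the depth a stable learner needs for an error rate below $\varepsilon\in(0,1/2]$ is

$$\frac{\log B}{\lambda+2\varepsilon},$$

up to an additive constant for each rational $\varepsilon$, and up to $O(\log\log B)$ otherwise. We first prove an inequality on words, showing that a small set of contexts cannot be responsible for many errors. We use it to design an algorithm, and then construct matching streams. Finally, we prove a lower bound for local learners and show that it fails without locality. To our knowledge, these are the first matching bounds on the trade-off between depth and error rate for margin-based PSTs.

## 2 Errors Confined to Few Contexts

Let $n(\mathbf u)$ be the number of occurrences of $\mathbf u$ in a given word. The best fixed prediction at a context $\mathbf s$ errs $\min\{n(\mathbf s+),n(\mathbf s-)\}$ times. The following theorem bounds these errors over a set of contexts, with no assumption on the rest of the word.

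**Theorem 1.** *Let $S$ be a set of $r\ge1$ binary words of length $d\ge1$. In every binary word of length $T$,*

$$\sum_{\mathbf s\in S}\min\{n(\mathbf s+),n(\mathbf s-)\}\le\frac{\log r+70}{2(d+1)}\,T .$$

We view the errors as arising from fair coin tosses. The context of the last toss in a window of $d+1$ rounds takes only $\log r$ bits to describe, yet it records all earlier tosses in the window, provided we know when that last toss occurred. Specifying this time directly costs $\log(d+1)$ bits. The main work is to reduce that cost to a constant. We use the theorem of Fine and Wilf [5]: a word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$.

*Proof.* Extend the word periodically and let $\mu$ be the empirical distribution of its subwords of length $d+1$, so that $n(\mathbf s\sigma)\le T\mu(\mathbf s\sigma)$. The two length-$d$ marginals of $\mu$ agree. Hence there is a stationary order-$d$ Markov chain $(Y_t)_{t\in\mathbb Z}$ with marginal $\mu$.

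We generate $Y_t$ from its context $\mathbf s$, an independent uniform $\xi_t\in[0,1]$, and an independent fair coin. If $\mathbf s\in S$ and $\xi_t<2\min_\sigma\mu(\mathbf s\sigma)/\mu(\mathbf s)$, we say that a *toss* occurs and let $Y_t$ be the coin. Otherwise $Y_t$ is a function of $(\mathbf s,\xi_t)$, chosen to give the correct transition probabilities. We take the joint process to be stationary. The number $N$ of tosses at times $1,\dots,d+1$ satisfies

$$\mathbb EN=2(d+1)\sum_{\mathbf s\in S}\min_\sigma\mu(\mathbf s\sigma),$$

so it suffices to show that $\mathbb EN\le\log r+70$.

*The tree of tosses.* Let $t_1<t_2<\cdots$ be the positive toss times, with missing times set to $\infty$, and put $G=t_1$. Condition on $\mathcal F=((Y_t)_{t\le0},(\xi_t)_{t\ge1})$, which determines $G$. If $G>d+1$ then $N=0$, so assume $G\le d+1$. Until the last step, all probabilities and entropies are conditional on $\mathcal F$.

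A *node* is a possible value of $Y_1^{t-1}$, with $t\le d+1$, that is followed by a toss. The nodes form a tree with at most two children per node, whose root $W$ has length $G-1$. A node $u$ at level $k(u)$ is reached with probability $2^{-k(u)}$. Its *label* is the context of the toss that follows it. The label belongs to $S$ and has $u$ as a suffix. Let $V$ be the last node reached. Then $N=k(V)+1$ and $\Pr(V=u)\le2^{-k(u)}$, so

$$\mathbb EN\le1+H(V). \tag{2}$$

*Removing short periods.* Call a node *regular* if it has a period $p<G/2$. In that case $2p\le|W|$, so by the Fine–Wilf theorem the least period $q$ of $W$ divides $p$, and the node has period $q$. All regular nodes are therefore prefixes of one infinite word, and there is at most one on each level.

Let $z(u)$ be the first irregular node on the path from the root to $u$, or $u$ itself if there is none. Put $Z=z(V)$. Since $Z$ is the root or a child of a regular node, it takes at most two values on each level, and $\Pr(k(Z)\ge j)\le2^{1-j}$ for $j\ge1$. Encoding its level in unary and adding one bit gives $H(Z)\le\mathbb Ek(Z)+2\le4$.

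*Locating the last toss.* Let $V'$ be the shortest node with the same label and the same value of $z$ as $V$, and put $P=|V|-|V'|$. The label, $Z$ and $P$ determine $|V|$ and hence $V$. Thus

$$H(V)\le\log r+\eta,\qquad\text{where }\eta=H(Z,P)<\infty. \tag{3}$$

Both nodes are suffixes of the common label, so $V=UV'$ with $|U|=P$. The label of $V'$ ends with $Y_{1-P}^0V'$. Therefore

$$Y_1^P=U=Y_{1-P}^0. \tag{4}$$

This has two consequences. First, let $J$ be the number of tosses at times $1,\dots,P$. By Eq. (4), the value of $P$ determines these tosses and their outcomes. So $J$ is a function of $P$, and $\Pr(P=p)\le2^{-J(p)}$. It follows that $\mathbb EJ\le H(P)\le\eta$.

Second, $P$ is determined by $Z$ and $K=\lfloor2P/G\rfloor$. If $Z$ is regular, then $V=V'=Z$ and $P=0$. Otherwise, both $V$ and $V'$ begin with $Z$, so Eq. (4) shows that $Z$ occurs in the word $Y_{1-d}^0Z$ starting at position $1-P$. Two values of $P$ with the same $K$ would give two occurrences less than $G/2$ apart, making $Z$ regular.

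Since $\sum_{k\ge0}\frac1{2(k+1)^2}<1$, Gibbs' inequality now gives

$$\eta\le4+H(K)\le5+2\,\mathbb E\log(K+1). \tag{5}$$

Define $D_j=t_{j+1}-t_1$ and

$$R=\sum_{j\ge0}2^{-j/8}\,(3+2D_j/G)^{1/2}.$$

As $P<t_{J+1}$, we have $K+1\le3+2D_J/G\le2^{J/4}R^2$. Substituting in Eq. (5) and using $\mathbb EJ\le\eta$ gives $\eta\le5+\eta/2+4\,\mathbb E\log R$. With Eqs. (2) and (3), this yields

$$\mathbb E[N\mid\mathcal F]\le\log r+11+8\,\mathbb E[\log R\mid\mathcal F]. \tag{6}$$

*Averaging over the past.* We now drop the conditioning. Set $R=1$ when $G=\infty$, so that $R\ge1$ always and Eq. (6) holds for all values of $G$. Let $A_t$ be the event of a toss at time $t$, and let $L_j(t)$ be the distance from $t$ to the $j$th later toss. For $j\ge1$ and $x>0$, stationarity gives

$$\Pr(G<\infty,\ D_j>xG)\le\sum_{a\ge1}\Pr(A_0,\ L_j(0)>xa)\le\frac{\mathbb E[L_j(0);A_0]}x=\frac1x\sum_{b\ge0}\Pr(A_{-b},\ L_j(-b)>b)\le\frac jx .$$

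The last inequality holds because only the last $j$ tosses at or before time $0$ can satisfy $L_j(-b)>b$. Integrating this tail bound gives $\mathbb E[(D_j/G)^{1/2};G<\infty]\le2\sqrt j$. Hence

$$\mathbb ER\le\sum_{j\ge0}2^{-j/8}\big(\sqrt3+\sqrt{8j}\big)<140 .$$

By Eq. (6) and Jensen's inequality, $\mathbb EN\le\log r+11+8\log140<\log r+70$. $\square$

## 3 Self-Bounded Learning with an Error Tolerance

Our algorithm, given in Fig. 1, runs a Perceptron truncated at a depth $d$, as in [3]. Each context of length $d$ may cause only a limited number of updates, much as the $\alpha$-bound limits the updates caused by one example (see [9]). A context that exhausts its quota is *retired*, and from then on merely tracks its more frequent successor. The tree is deepened only when the retired contexts overspend the error budget. By Thm. 1, this requires very many retired contexts. The algorithm reuses a single random threshold to avoid frequent changes, in the spirit of [7].

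> **input:** a tolerance $\varepsilon\in[0,1/2]$
>
> **initialize:** $\mathbf w=0$ and $g\equiv0$. Draw $\theta$ uniformly from $(0,1)$. Predict $+1$ on round 1.
>
> **for** phases $d=1,2,\dots$
>
> Set $Q_d=\lceil2^{\lambda d}\rceil$ and $T_d=A_d=r_d=0$. No context is retired. On each round $t$, with $\mathbf s=\mathbf y_{t-d}^{t-1}$:
>
> 1. If $\mathbf s$ is not retired, predict by Eq. (1). On a mistake, add $y_t\mathbf x_t$ to $\mathbf w$ and add $y_t\omega_i$ to $g(\mathbf y_{t-i}^{t-1})$ for $1\le i\le d$. If this is the $Q_d$th update at $\mathbf s$ in this phase, retire $\mathbf s$, set $p_{\mathbf s}=1/2$ and increment $r_d$.
> 2. Otherwise, let this be the $n$th visit to $\mathbf s$ since its retirement. Predict $+1$ if and only if $p_{\mathbf s}>\theta$. Add $|p_{\mathbf s}-(1+y_t)/2|$ to $A_d$. Then replace $p_{\mathbf s}$ by $p_{\mathbf s}+y_t/\sqrt n$, clipped to $[0,1]$.
> 3. Increment $T_d$. End the phase if $A_d>\varepsilon T_d+2dr_d$.

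Figure 1: The self-bounded algorithm with tolerance $\varepsilon$.

Phase $d$ starts no earlier than round $d+1$, so its contexts are well defined. The predictions are those of a PST of depth at most $d$. Indeed, there are at most $\sum_{j\le d}2^jQ_j$ Perceptron updates through phase $d$, which bounds the Perceptron's scores in advance. The prediction at a retired context is therefore obtained by adding a fixed large constant, with the appropriate sign, to its node.

**Theorem 2.** *Let $\varepsilon\in[0,1/2]$. On every $B$-bounded stream of length $T$, the algorithm in Fig. 1 makes at most $\varepsilon T+O(B)$ expected mistakes, and its depth is at most*

$$\frac{\log B}{\lambda+2\varepsilon}+O(1).$$

*Its expected number of hypothesis changes is $O(B+\sqrt{BT})$. Except at the ends of phases, every change is local and follows a mistake.*

*Proof.* The variables $\mathbf w,g,p_{\mathbf s}$ and the counters do not depend on $\theta$. In particular, $A_d$ is the expected number of mistakes at retired contexts in phase $d$.

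We first bound the number $M$ of Perceptron updates. Let $\kappa=\sum_{i\ge1}\omega_i$. For an update round $t$ in phase $d$, let

$$e_t=\sum_{d<i<t}\omega_i\,g^\star(\mathbf y_{t-i}^{t-1})$$

be the part of the competitor's score lost by truncation. By Cauchy–Schwarz,

$$e_t^2\le\kappa\,\omega_d\sum_{d<i<t}\omega_i\,g^\star(\mathbf y_{t-i}^{t-1})^2 .$$

A word $\mathbf v$ appears on the right only in phases $d<|\mathbf v|$. In phase $d$ it appears at most $Q_d\le2\omega_d^{-2}$ times, since all those updates have the same context. Summing over update rounds,

$$\sum_te_t^2\le2\kappa\sum_{\mathbf v}g^\star(\mathbf v)^2\sum_{d<|\mathbf v|}\omega_{|\mathbf v|-d}\le2\kappa^2\|g^\star\|^2. \tag{7}$$

Write $\mathbf u=(\mathbf w,g)$. Each update adds a vector of squared norm at most $1+\kappa^2$. Since the depth never decreases, the inner product of this vector with $\mathbf u$ is the Perceptron's margin, which is nonpositive. Hence $\|\mathbf u\|^2\le(1+\kappa^2)M$ at the end. Each update also increases $\langle\mathbf u,\mathbf u^\star\rangle$ by at least $1-\ell_t^\star-|e_t|$. By Eq. (7) and Cauchy–Schwarz,

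$$M\le\sqrt M\Big(\sqrt{1+\kappa^2}\,\|\mathbf u^\star\|+\big(\textstyle\sum_t(\ell^\star_t)^2\big)^{1/2}+\sqrt2\,\kappa\|g^\star\|\Big),$$

so $M\le3(1+3\kappa^2)B$.

We turn to the mistakes. A phase that ends has $A_d>0$, hence $r_d\ge1$, and its last round adds at most $1$ to $A_d$. So every phase, ended or not, satisfies $A_d\le\varepsilon T_d+3dr_d$. Since $\sum_dr_dQ_d\le M$ and $d=O(Q_d)$, the expected number of mistakes is at most

$$1+M+\sum_dA_d\le\varepsilon T+O(B).$$

Next we bound the depth. Step 2 is projected gradient descent with step sizes $n^{-1/2}$, on an interval of length one and with gradients of size one. Its regret after $n$ steps is at most $\frac32\sqrt n$ [13]. Consider a phase $d$ that ends, and apply Thm. 1 to its retired contexts and to the word formed by its $T_d$ symbols and the $d$ preceding ones. This gives

$$A_d\le\frac{\log r_d+70}{2(d+1)}(T_d+d)+\frac32\sqrt{r_dT_d}\le\frac{\log r_d+71}{2d}(T_d+d)+\frac98dr_d ,$$

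where we used $\frac32\sqrt{r_dT_d}\le\frac{T_d}{2d}+\frac98dr_d$. If $\log r_d+71\le2\varepsilon d$, the right-hand side is at most $\varepsilon T_d+2dr_d$, and the phase would not have ended. Therefore

$$M\ge r_dQ_d>2^{(\lambda+2\varepsilon)d-71}.$$

As $M=O(B)$, the depth bound follows.

Finally, the hypothesis changes only at Perceptron updates, at the ends of phases, and when some $p_{\mathbf s}$ crosses $\theta$. There are at most $M$ events of each of the first two kinds. A crossing moves the prediction to $y_t$, so it follows a mistake, and it affects only the node $\mathbf s$. It has probability at most $n^{-1/2}$ on the $n$th visit. There are at most $M$ retirements in all, so the expected number of crossings is at most $2\sqrt{MT}$. $\square$

The algorithm needs neither $B$ nor $T$, and it is both stable and local on $B$-bounded streams. For $\lambda=1$ and $\varepsilon=0$ it recovers the depth bound of [2] and, in expectation, the mistake bound. We make no claim about its hinge loss.

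## 4 Lower Bounds for Stable Learners

To match Thm. 2 we need a sequence that is ambiguous often, but at few contexts. We obtain one by restricting the Eulerian construction of de Bruijn sequences [1] to a union of rotated subcubes. The construction does not use the input stream.

**Theorem 3.** *Let $1\le a\le b$ be integers, let $n\ge2$ be a multiple of $b$, and put $m=an/b$. There is a periodic stream with $\mathbf x_t=0$ that is $B$-bounded for $B=4a\,2^{\lambda n+m}$ and has the following property. A learner of depth less than $n$ that changes its hypothesis $k$ times in the first $T$ rounds makes at least*

$$\frac a{2b}\,T-(k+2)\,a\,2^{m-1}$$

*mistakes in those rounds.*

*Proof.* Let $I=\{i\in\mathbb Z_n:i\bmod b<a\}$, a set of size $m$. Let $\mathcal N$ consist of the words of length $n$ whose $+$ positions are contained in some rotation of $I$. This set is closed under rotation and under replacing $+$ by $-$.

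Form a directed graph with one edge for each word of $\mathcal N$, leading from its first $n-1$ symbols to its last $n-1$ symbols. The graph is balanced, since $\sigma\mathbf s\in\mathcal N$ if and only if $\mathbf s\sigma\in\mathcal N$. It is connected, since appending $-$ repeatedly leads from any vertex to the all-minus vertex. An Euler circuit therefore spells a sequence of period $|\mathcal N|$ in which each word of $\mathcal N$ occurs once per period. We start this sequence with $n$ minus signs.

Let $\nu$ be the number of words in $\mathcal N$ that end with $+$. It is also the number of contexts $\mathbf s$ with both $\mathbf s+$ and $\mathbf s-$ in $\mathcal N$. At most $a$ distinct rotations of $I$ contain the last position, so $\nu\le a2^{m-1}$. Every word of $\mathcal N$ has at least $m$ positions that can be flipped without leaving $\mathcal N$. By rotational symmetry, the last position can be flipped in at least an $m/n$ fraction of the words. Thus $2\nu\ge(a/b)|\mathcal N|$.

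Rounds $n,\dots,T$ contain at least $T/|\mathcal N|-2$ disjoint full periods, as $|\mathcal N|>n$. The hypothesis is constant during all but $k$ of them. In such a period it errs once at each of the $\nu$ ambiguous contexts. This proves the mistake bound.

For the competitor, set $\mathbf w^\star=0$ and $g^\star(+)=g^\star(-)=-1/\omega_1$. Set $g^\star(\mathbf z)=2/\omega_n$ for each of the $\nu$ words $\mathbf z\in\mathcal N$ that are followed by $+$ in the sequence. The margin is exactly $1$ on every round except the first, where the loss is $1$. Therefore

$$\|g^\star\|^2+\sum_t(\ell_t^\star)^2=2^{\lambda+1}+4\nu\,2^{\lambda n}+1\le4a\,2^{\lambda n+m}. \qquad\square$$

Let $d(B,\varepsilon)$ be the least $d$ for which some learner, on every infinite $B$-bounded stream, is stable, has depth at most $d$, and has error rate less than $\varepsilon$.

**Theorem 4.** *For fixed $\varepsilon\in(0,1/2]$ and $B\to\infty$,*

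$$\frac{\log B}{\lambda+2\varepsilon}-O(\log\log B)\le d(B,\varepsilon)\le\frac{\log B}{\lambda+2\varepsilon}+O(1).$$

*If $\varepsilon$ is rational, the term $O(\log\log B)$ can be replaced by a constant depending only on $\varepsilon$ and $\lambda$.*

*Proof.* For the upper bound, apply Thm. 2 with tolerance $\varepsilon-1/\log B$. This increases the depth bound by at most $2/\lambda^2$.

By Thm. 3, a stable learner of depth less than $n$ has error rate at least $a/(2b)$. If $2\varepsilon=a/b$, take the largest multiple $n$ of $b$ with $4a\,2^{(\lambda+2\varepsilon)n}\le B$. In general, take the largest $n$ with $8n\,2^{(\lambda+2\varepsilon)n}\le B$, and set $b=n$ and $a=\lceil2\varepsilon n\rceil$. $\square$

The case $a=1$, $b=n$ of Thm. 3 is the sequence that repeats $n$ minus signs and one plus. It shows that a stable learner needs depth $(\log B)/\lambda-O(1)$ for error rate zero. Thus, among stable learners, the leading term $2\log\|g^\star\|$ in the depth bound of [2] is optimal at error rate zero, and at error rate $\varepsilon$ its coefficient drops to exactly $2/(1+2\varepsilon)$. We do not know whether the additive error in Thm. 4 is bounded for irrational $\varepsilon$.

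## 5 Lower Bounds for Local Learners

If the depth of the algorithm in [2] is simply capped, it may update forever, and Thm. 4 does not apply. Frequent updates can be useful, since they can write into the tree information that has left the context window. We now show that local updates of this kind save at most a constant factor.

Call a round *charged* if the learner errs or changes its hypothesis. For a mistake-driven learner these are just the mistakes. For the algorithm of [2] they are the rounds with hinge loss above $1/2$. The *charge rate* is defined in the same way as the error rate.

**Theorem 5.** *There is a constant $c>0$, depending only on $\lambda$, such that the following holds for all $d\ge1$ and $B\ge8\cdot2^{\lambda(d+1)}$. If a learner is local and has depth at most $d$ on all infinite $B$-bounded streams, then on one such stream, with scalar inputs, its charge rate is at least*

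$$c\,\min\Big\{1,\ \frac{\log B-\lambda d}{d}\Big\}.$$

*The learner may be randomized and may have unlimited side memory.*

The stream will ask for a function of a key that lies outside the context window and of fresh random symbols. The learner knows the key, but when it updates it does not yet know which path of the tree will be read. We account for its updates by their age, as in the chronogram method of Fredman and Saks [6].

We need one standard fact. Let $\mathcal Z$ be a finite set of size divisible by $16$, and let $\mathcal V\subseteq\mathbb R^{\mathcal Z}$ be a linear space of dimension at most $|\mathcal Z|/16$. Then a uniformly random $F:\mathcal Z\to\{\pm1\}$ satisfies

$$\mathbb E_F\min_{v\in\mathcal V}\ \Pr_{z\in\mathcal Z}\big(\operatorname{sign}v(z)\ne F(z)\big)\ge\frac17. \tag{8}$$

Indeed, the sign patterns of $\mathcal V$ have VC dimension at most $\dim\mathcal V$, so by Sauer's lemma there are at most $(16e)^{|\mathcal Z|/16}\le e^{|\mathcal Z|/4}$ of them. By Massart's lemma, the expected maximal correlation of $F$ with $N$ patterns is at most $\sqrt{2\ln N/|\mathcal Z|}$, which here is at most $2^{-1/2}$. Finally, $(1-2^{-1/2})/2>1/7$. See [11] for these tools.

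*Proof of Thm. 5.* Let $m=\lfloor(\log B-\lambda d-2)/(6+7\lambda)\rfloor$. If $m<44$, use the stream of Thm. 3 with $a=1$ and $b=n=d+1$. Each full period of $d+2$ rounds after the first contains a charged round, which suffices since $\log B-\lambda d=O(1)$. From now on assume $m\ge44$.

*The stream.* It consists of independent blocks of length $d+9m+1$, each of the form

$$-^{2m}\ +\ \ \mathbf o_1\cdots\mathbf o_m\ \ -^{d}\ \ f_1b_1\ f_2b_2\cdots f_mb_m .$$

The *keys* $\mathbf o_j\in\{\pm\}^5$ and the symbols $f_j$ are uniform and independent. The $j$th *test* is $b_j=F_j(\mathbf o_j,f_1^j)$, where the functions $F_j$ are the same in all blocks and are chosen below. The input is $x_t=0$ on tests and $x_t=y_t$ on all other rounds.

The last $D=d+7m$ symbols before test $j$ begin with exactly $2(m-j)$ minus signs, followed by the marker $+$. They therefore determine $j$ and $b_j$. Give each such context the value $g^\star=b_j/\omega_D$, and let $w^\star=2$. The tree contributes $-1$, $0$ or $1$ on every round, so the loss is zero. There are at most $2^{6m+1}$ such contexts, and $4+2^{6m+1+\lambda D}\le B$. Hence every realization is $B$-bounded.

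*What old updates can express.* Fix a block and a test $j>m/2$, occurring on round $t$. Condition on the earlier blocks, the learner's random bits and all keys other than $\mathbf o_j$. The history before the test is then a function of $z=(\mathbf o_j,f_1^j)$, which is uniform on a set $\mathcal Z$ of size $2^{5+j}$.

Take the tree held just before the first key, and add to it the local changes made from then until the end of pair $j-13$. Let $v(z)$ be the score of the resulting tree on test $j$. We claim that $v$ lies in a space $\mathcal V$ of dimension at most $|\mathcal Z|/16$ that depends only on the other keys and on $F_1,\dots,F_{j-1}$.

The initial tree has depth at most $d$, so it does not see $\mathbf o_j$. Its score is a function of $f_1^j$, and we put all such functions in $\mathcal V$. This uses $2^j$ dimensions.

Now consider one of the later rounds $\tau$. Let $i$ be the index of its pair, with $i=0$ if it precedes the pairs. The history through round $\tau$, and hence any change made on it, is determined by $(\mathbf o_j,f_1^i)$. A local change affects the test only through the common suffixes of $\mathbf y_1^{\tau-1}$ and $\mathbf y_1^{t-1}$.

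Put $l=2(j-i)-1$, the number of symbols from $f_{i+1}$ through $f_j$. Let $\pi$ be the last $l$ symbols of $\mathbf y_1^{\tau-1}$. They lie inside the block, as $l<2m$. Let $L\in\{0,\dots,l\}$ be the length of the longest common suffix of $\pi$ and $\mathbf y_1^{t-1}$. If $L<l$, it identifies the common suffixes of the two histories. If $L=l$, then $f_{i+1}^j$ can be read from $\pi$, so $z$ is determined. In both cases the contribution of round $\tau$ to $v$ is a function of $(\mathbf o_j,f_1^i,L)$.

It is therefore enough to put $l+1=2(j-i)$ indicator functions in $\mathcal V$ for each value of $(\mathbf o_j,f_1^i)$ and each word $\pi$ that arises with it. For $i\ge1$ there are at most two such words. For $i=0$ there are at most $7m$: the keys account for $5m$, and the run $-^d$ for at most $2j$. None of these indicators depends on the learner, on earlier blocks, or on $F_j,\dots,F_m$. Since $j>m/2$ and $m\ge44$,

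$$\frac{\dim\mathcal V}{|\mathcal Z|}\le\frac1{32}+14m^22^{-j}+4\sum_{q\ge13}q2^{-q}\le\frac1{32}+\frac1{64}+\frac1{64}=\frac1{16}.$$

This proves the claim.

*Counting charged rounds.* Let $\delta_j$ be the minimum in Eq. (8) for this $\mathcal V$ and $F=F_j$, averaged over the other keys. If the $F_j$ are independent and uniformly random, then $\mathbb E\delta_j\ge1/7$. We may thus fix them, independently of the learner, so that $\sum_{j>m/2}\delta_j\ge m/14$.

The input is zero on tests. So if $\operatorname{sign}v(z)\ne b_j$, then either the block contains a non-local change, or one of the pairs $j-12,\dots,j$ contains a charged round. Each round lies in at most $13$ of these windows. Hence in every block

$$13\,\mathbb E[\text{charged rounds}]+m\,\mathbb E[\text{non-local changes}]\ge\frac m{14}.$$

By locality and bounded convergence, the non-local changes contribute $o(T)$ over $T$ rounds. By the reverse Fatou lemma, some realization has charge rate at least $m/(182(d+9m+1))$. Since $m=\Omega(\log B-\lambda d)$, the theorem follows. $\square$

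Thm. 5 is tight up to the constant $c$. Let $C$ be the additive constant in the depth bound of Thm. 2, and choose $\varepsilon$ so that $\lambda+2\varepsilon=(\log B)/(d-C)$. If $d\ge2C$ and $\varepsilon\le1/2$, the algorithm in Fig. 1 has depth at most $d$ and charge rate at most $\varepsilon=O((\log B-\lambda d)/d)$. In the remaining cases the lower bound is already a positive constant.

Our last theorem shows that locality cannot be dropped, even for learners that change their hypothesis only after mistakes. The learner below keeps an unbounded tree on the side, so it saves no memory.

**Theorem 6.** *For every $d$ divisible by $4$ there is a deterministic learner of depth $d$ that changes its hypothesis only after mistakes and has error rate at most $8/d$ on every infinite $B$-bounded stream, whatever the value of $B$.*

*Proof.* Let $l=d/4$. Run the untruncated Perceptron on the side. By the argument of Thm. 2 with $e_t=0$, it makes $O(B)$ mistakes. After each of its own mistakes, on a round $\tau\ge d$, the learner copies the Perceptron's weight vector and builds a tree whose only nonzero values are at words $\mathbf s$ of length $d$.

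Call $\mathbf s$ *periodic* if its last $3l$ symbols have a period at most $l$. Such a word gets a value large enough to predict the continuation of the least such period, regardless of the input. For any other $\mathbf s$, find the least $j<l$ such that $\mathbf s=\mathbf y_{\tau-d+j+1}^\tau\mathbf u$ with $|\mathbf u|=j$. If there is one, let $\mathbf s$ reproduce the score of the Perceptron's tree on the history $\mathbf y_1^\tau\mathbf u$. Otherwise its value is zero.

Mistakes at periodic contexts are more than $l$ rounds apart. Indeed, such a mistake on round $t$ means that $y_t\ne y_{t-p}$, where $p\le l$ is a period of $\mathbf y_{t-3l}^{t-1}$. If one of the next $l$ contexts were periodic, with period $q\le l$, then $y_t=y_{t-q}=y_{t-q-p}=y_{t-p}$, a contradiction.

Now let $\tau<t\le\tau+l$ be consecutive mistakes, with $\tau\ge d$ and a non-periodic context on round $t$. The true offset $j=t-\tau-1$ matches this context. If a smaller offset $j'$ also matched, the last $d-j'\ge3l$ symbols of $\mathbf y_1^\tau$ would have period $j-j'<l$. The correct predictions between $\tau$ and $t$ would then keep the context periodic up to round $t$, a contradiction. So on round $t$ the learner predicts as the Perceptron's hypothesis after round $\tau$ would. The Perceptron must therefore err somewhere in $(\tau,t]$, which can happen for only $O(B)$ of these disjoint intervals.

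Apart from the first $d$ mistakes, every other mistake comes more than $l$ rounds after its predecessor. The total is at most $2T/l+O(B+d)$. $\square$
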